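# How Much Joint Training Do Fast Classification Rates Need in High-dimensional Gaussian Generative Models?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the classification of two Gaussian classes in $\mathbb R^p$ with a common covariance and an $s$-sparse Bayes discriminant, from $n$ samples per class. A generative classifier fits a score to each class separately and compares the two scores, while a discriminative classifier is trained on both classes jointly. We interpolate between them by allowing arbitrary separately trained scores, together with $b$ bits computed from all the data.

Suppose that the means are bounded, the classes are separated, the unknown covariance is well conditioned, and $2\le s\le n\le p$. For $b=0$ and $s\log^2p\le n$, we show that the minimax excess error has the slow order $\sqrt{s/n}$, although the generative model is correct. For $b=\beta s\log_2(n/s)$ it is $(s/n)^{\min\{1,(1+\beta)/2\}+o(1)}$, provided $s\to\infty$, $n/s\to\infty$ and $\log p=(n/s)^{o(1)}$.

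For identity covariance and unrestricted means at distance $\Delta$, we find the exact limit. If $s\to\infty$, $s\log p\ll n\ll p$ and $b=\alpha s\log_2(p/n)$, the minimax error tends to $\Phi(-\sqrt{\min(\alpha,1)}\,\Delta/2)$.

## 1 Introduction

There are two standard ways to train a probabilistic classifier. The generative way models each class on its own, and assigns a new point to the class whose model explains it better. The discriminative way fits the contrast between the classes. In fixed dimension, the analyses of Efron [6] and of Ng and Jordan [11] favor the generative approach when its model is correct. See [19] for a multiclass extension.

High dimensions change the comparison. Bickel and Levina [3] showed that Fisher's rule can fall to chance level when $p\gg n$. If the Bayes discriminant is $s$-sparse, it can be estimated directly [4, 9]. Li, Prasad and Ravikumar [8] proved that $\ell_1$-regularized logistic regression then has the fast excess error rate $s\log p/n$. The competitors they examined were inconsistent, or had guarantees no better than $\sqrt{s\log p/n}$. Cai and Zhang [5] showed that the fast rate is minimax. Closest to our question, Prasad, Niculescu-Mizil and Ravikumar [13] compared the rates of $M$-estimators that fit two models separately with those that fit their difference.

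These comparisons concern particular estimators. They leave open whether a better generative method could attain the fast rate. They also do not cover the common practice of fitting class models separately and then tuning a small part of the classifier on all the data, by cross-validation or as in hybrid models [14].

We answer both questions by bounding what any pair of class scores can achieve with $b$ jointly trained bits. Theorem 1 shows that, under a suitable prior, each informative feature that the classifier uses costs a definite number of bits. This has two consequences.

- In the model of [8], the excess error starts at $\sqrt{s/n}$ and halves with roughly every $2s$ bits, until it reaches the fast rate (Theorem 2). The upper and lower bounds differ by a factor $\log p$ in the fast term, and by a factor arbitrarily close to $s/(s-1)$ in the number of bits.
- For identity covariance and unrestricted means, each feature costs $(1+o(1))\log_2(p/n)$ bits when $s\to\infty$ and $s\log p\ll n\ll p$. This determines the limiting error (Theorem 3).

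The proof borrows the idea of comparing four pairs of inputs from the communication lower bound of Bar-Yossef et al. [1] for the $\ell_\infty$ distance. Its conclusion has the form of a strong direct product theorem, as in [7]. Those results limit the bits exchanged by two parties. Here the scores are real numbers of unlimited precision, the $b$ bits may depend on both samples, and we need the sharp exponent.

## 2 Problem Setup

Let $Y$ be uniform on $\{0,1\}$ and let $X\mid Y=y\sim\mathcal N(\mu_y,\Sigma)$. We observe independent samples $D_0,D_1$ of size $n$ from the two classes. Write
$$\delta=\mu_1-\mu_0,\qquad \bar\mu=\tfrac12(\mu_0+\mu_1),\qquad w^*=\Sigma^{-1}\delta,\qquad \Delta^2=\delta^T\Sigma^{-1}\delta .$$
The error of a trained classifier on a fresh point is $R(\hat C)$, and the Bayes error is $R^*=\Phi(-\Delta/2)$. We also use the advantage
$$\operatorname{adv}(\hat C)=\mathbb P(\hat C(X)=1\mid Y=1)-\mathbb P(\hat C(X)=1\mid Y=0)=1-2R(\hat C).$$
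Its largest possible value is $\Gamma(\Delta):=2\Phi(\Delta/2)-1\le\Delta$. Unmarked vector norms are Euclidean.

### 2.1 Assumptions

Fix constants $M\ge1$ and $B\ge\Delta_0>0$. Following [8], let $\Theta$ be the set of models in which the eigenvalues of $\Sigma$ lie in $[1/M,M]$ and
$$\|\mu_0\|,\|\mu_1\|\le B,\qquad \Delta\ge\Delta_0,\qquad \|w^*\|_0\le s.$$
Positive constants $c,C$ may depend on $M,B,\Delta_0$ and may change from line to line.

### 2.2 Generative Classifiers

Any linear rule is the Bayes rule of some pair of Gaussians. So a useful definition of a generative classifier must restrict how it is trained. We call a classifier *generative* if it has the form $\mathbf 1\{f_1(x,D_1)>f_0(x,D_0)\}$. The scores $f_y$ are arbitrary measurable real functions. They need not be densities, linear, or efficiently computable.

### 2.3 Discriminative Classifiers

A *$b$-bit classifier* has the form
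$$\hat C(x)=\mathbf 1\{f_1(x,D_1,W)>f_0(x,D_0,W)\},\tag{1}$$
where the message $W=W(D_0,D_1)$ takes at most $2^b$ values. The message and the scores may also use a shared random seed.

The case $b=0$ is generative. At the other end, every procedure that outputs one of $2^b$ fixed rules has the form (1). In particular, when $p\ge n$, a discriminatively trained $s$-sparse linear rule with $O(\log n)$-bit coefficients needs $b=O(s\log p)$.

## 3 Classifiers with Separately Trained Scores

We begin with an inequality for comparisons between independent statistics. It is a multiparameter relative of Young's inequality for Stieltjes integrals [18], and its partitions are those of a range tree [2]. Inequalities between vectors are coordinatewise, and $Z_J=\prod_{j\in J}Z_j$.

**Lemma 1.** *Let $Z$ be a standard Gaussian vector and $F\in\mathbb R^m$ a random vector on the same probability space. Fix $u\ge1$. There are numbers $\kappa_J\ge0$, indexed by the $u$-element sets of coordinates and determined by the law of $(Z,F)$, such that $\sum_J\kappa_J^2\le36^m3^u$. Moreover, for every independent pair $(Z',F')$ of the same kind, with numbers $\kappa'_J$,*
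$$\big|\mathbb E[\mathbf 1\{F>F'\}Z_JZ'_J]\big|\le2^{m/2}\kappa_J\kappa'_J .$$

*Proof.* Break ties with an independent uniform variable to write $F_1$ as a nondecreasing function of a rank $V$ that is uniform on $(0,1]$. For $i_1\ge1$, the dyadic intervals of length $2^{-i_1}$ for $V$ cut the probability space into equally likely cells. Within each cell repeat this for $F_2$ under the conditional law, and so on. For each $i\in\{1,2,\dots\}^m$ we get a partition $\mathcal P_i$ into $2^{|i|}$ equally likely cells, where $|i|=i_1+\dots+i_m$. Set
$$\kappa_J=\sum_i\Big(\sum_{A\in\mathcal P_i}(\mathbb E Z_J\mathbf 1_A)^2\Big)^{1/2}.$$

Gaussian hypercontractivity states that $\|P\|_4\le3^{u/2}\|P\|_2$ for polynomials of degree $u$ [12]. The $Z_J$ are orthonormal, so duality and Hölder's inequality give $\sum_J(\mathbb EZ_J\mathbf 1_A)^2\le3^u\,\mathbb P(A)^{3/2}$. By Minkowski's inequality,
$$\Big(\sum_J\kappa_J^2\Big)^{1/2}\le3^{u/2}\sum_i2^{-|i|/4}\le3^{u/2}6^m .$$

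Up to a null set, $\{F_1>F_1'\}=\{V'<h(V)\}$ for a nondecreasing $h$. We have $v'<h(v)$ exactly when, for a unique pair of sibling dyadic intervals, $v'$ lies in the left sibling $I'$ and $h(v)$ lies in the right sibling $I'_+$. So the event is the disjoint union of the rectangles $h^{-1}(I'_+)\times I'$.

For $I'$ of a given length, the sets $h^{-1}(I'_+)$ are disjoint intervals. Up to a null set, each is a disjoint union of dyadic intervals of length at most $1/2$, with at most two of each length. We have thus split the event into products of cells. Among the products with a given pair of levels, each unprimed cell occurs at most once and each primed cell at most twice.

Conditionally on such a product, the two sides remain independent. We can therefore repeat the construction for $F_2,\dots,F_m$. This splits $\{F>F'\}$ into products $A\times A'\in\mathcal P_i\times\mathcal P'_{i'}$. For each $(i,i')$, every $A$ occurs at most once and every $A'$ at most $2^m$ times. The expectation factorizes on each product. Apply Cauchy–Schwarz for each $(i,i')$ and sum. $\square$

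**The prior.** Let $\Sigma=I$, and take $k$ blocks of $N$ coordinates each. In each block $l$, independently choose a uniform coordinate $J_l$, and put $S=\{J_1,\dots,J_k\}$. Independently across coordinates, draw
$$\mu_{1j}=\mu_{0j}\sim\mathrm{Unif}[-t,t]\quad(j\notin S),\qquad \mu_{0j}\sim\mathrm{Unif}[-t,0],\ \ \mu_{1j}=\mu_{0j}+t\quad(j\in S).$$
The two means are at distance $\varepsilon=t\sqrt k$. Define
$$Q=\frac{N}{1+nt^2}.$$

Let $E_K$ be the operator that averages out the test coordinates in $K$ under class $0$. For a trained classifier put $\psi=E_{S^c}\hat C$. Given $\eta\in(0,1]$, we say that $\hat C$ *uses feature $l$* if $\|(I-E_{J_l})\psi\|_2^2\ge\eta/k$, with the $L^2$ norm taken under class $0$.

**Theorem 1.** *Suppose $\varepsilon\le\bar\varepsilon$. There is a constant $C_\eta$, depending only on $\eta$ and $\bar\varepsilon$, such that for every $b$-bit classifier and every integer $r\ge1$,*
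$$\mathbb P(\hat C\text{ uses at least }r\text{ features})\le2^b\,C_\eta^k\,Q^{-r}.$$
*The probability is over the prior, the training data and the seed.*

*Proof.* Condition on the seed. Take a union bound over the values of $W$ and over the sets $T\subseteq[k]$ of size $r$. It then suffices to show that a fixed generative classifier uses all the features in $T$ with probability at most $C^kQ^{-r}$. In this proof, $C$ depends only on $\eta$ and $\bar\varepsilon$.

Condition on the parameters of the blocks outside $T$, and write $J_T=\{J_l:l\in T\}$. We construct a statistic $\Lambda\ge0$ such that
$$\Lambda\ge C^{-k}\ \text{ if all of }T\text{ is used},\qquad\qquad \mathbb E\Lambda\le C^kQ^{-r}.\tag{2}$$
Markov's inequality then finishes the proof.

*Step 1: the statistic.* Attach to each coordinate $j$ two columns $y_j=(y_j^0,y_j^1)\in\mathbb R^r\times\mathbb R^r$ and a bit $\sigma_j$. Let $\mathbf X$ and $\mathbf X'$ be the matrices with columns $y_j^0$ and $y_j^{\sigma_j}$. Their rows serve as test points. Put
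$$g(\mathbf X)=\prod_{i=1}^r\big(1+\hat C(\mathbf X_i)\big).$$

Let $\nu_\theta$ be the law of $2r$ independent $\mathcal N(\theta,1)$ variables. For $j\notin J_T$, draw $y_j\sim\nu_{\mu_{0j}}$. In blocks outside $T$, set $\sigma_j=0$. In each block $l\in T$, draw $\rho_l\sim\mathrm{Unif}[1/3,2/3]$, and let the bits $\sigma_j$ with $j\ne J_l$ be independent $\mathrm{Bernoulli}(\rho_l)$. Averaging over these variables only, define
$$H(y_{J_T})=\sum_{\sigma_{J_T}\in\{0,1\}^r}(-1)^{|\sigma_{J_T}|}\,\mathbb E[g(\mathbf X)g(\mathbf X')].$$

Let $K=\{j\notin J_T:\sigma_j=1\}$. Given $K$, the two matrices have independent columns in $K$ and equal columns outside $K\cup J_T$. Hence the average of $H$ over the $2^r$ ways of swapping $y^0_{J_l}\leftrightarrow y^1_{J_l}$ is
$$\bar H=2^{-r}\,\mathbb E\Big(\sum_{\sigma\in\{0,1\}^r}(-1)^{|\sigma|}(E_Kg)(y^\sigma_{J_T})\Big)^2\in[0,8^r],\tag{3}$$
where the shared columns are suppressed. So $H$ has a nonnegative integral against every nonnegative measure that is invariant under these swaps.

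Let $\underline\nu_w=\min(\nu_w,\nu_{w+t})$, which is swap invariant, and set
$$\Lambda=\int H\ d\bigotimes_{j\in J_T}\underline\nu_{\mu_{0j}}\ \ge0 .$$

*Step 2: $\Lambda$ is large if all of $T$ is used.* First integrate against $\nu=\bigotimes_{j\in J_T}\nu_{\mu_{0j}}$. The averaging operators are commuting orthogonal projections, and $K\subseteq S^c$. Thus
$$\int H\,d\nu=\mathbb E\Big\|\prod_{l\in T}(I-E_{J_l})E_Kg\Big\|_2^2\ge\Big\|\prod_{l\in T}(I-E_{J_l})(1+\psi)^{\otimes r}\Big\|_2^2 .$$
Write $1+\psi=\sum_{A\subseteq[k]}\psi_A$ for the orthogonal Hoeffding decomposition [12]. Draw independent sets $A_1,\dots,A_r$ with probabilities proportional to $\|\psi_A\|_2^2$. The last squared norm equals
$$\|1+\psi\|_2^{2r}\ \mathbb P(A_1\cup\dots\cup A_r\supseteq T).$$
Since $1\le1+\psi\le2$, each $l\in T$ lies in $A_1$ with probability at least $a:=\eta/(4k)$.

We claim that $j$ draws cover any given $j$-subset of $T$ with probability at least $j!\,a^j$. If the first draw covers $i\ge1$ of its elements, then by induction and $ka\le1/2$, the rest are covered with probability at least
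$$(j-i)!\,a^{j-i}\ge2^{i-1}(j-1)!\,a^{j-1}\ge i\,(j-1)!\,a^{j-1}.$$
The mean of $i$ is at least $ja$, which proves the claim. As $r!/k^r\ge e^{-k}$, we get $\int H\,d\nu\ge(\eta/4e)^k$.

Now let $L$ be the density of $\bigotimes\underline\nu_{\mu_{0j}}$ with respect to $\nu$. Then $\int L^{-1}d\nu\le(1+e^{2rt^2})^r\le C^r$. By (3) and Cauchy–Schwarz,
$$\Big(\int\bar H\,d\nu\Big)^2\le\Lambda\int\bar HL^{-1}d\nu\le C^r\Lambda .$$
This is the first part of (2).

*Step 3: replacing the planted coordinates.* Define three measures on the triple $(\mu_{1j},\mu_{0j},y_j)$. Here $w\sim\mathrm{Unif}[-t,0]$, $w'=w+t$, and $[\cdot,\cdot]$ denotes a point mass at a pair of means:
$$\begin{aligned}
\mathsf N&=\tfrac12\,\mathbb E_w\big([w,w]\otimes\nu_w+[w',w']\otimes\nu_{w'}\big),\\
\mathsf P&=\mathbb E_w\,[w',w]\otimes\underline\nu_w,\\
\mathsf M&=\mathbb E_w\big([w,w]+[w',w']-[w',w]-[w,w']\big)\otimes\underline\nu_w .
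\end{aligned}$$
In $\mathbb E\Lambda$, the coordinates in $J_T$ are integrated against $\mathsf P$. The other coordinates of the blocks in $T$ are integrated against $\mathsf N$.

The measure $2\mathsf N-\mathsf M-\mathsf P$ is nonnegative and swap invariant, and (3) holds for every trained rule. So replacing each factor $\mathsf P$ by $2\mathsf N-\mathsf M$ can only increase the integral. Expand the resulting product. Consider the term in which the blocks in $U\subseteq T$ receive $\mathsf M$, and let $u=|U|$.

In a block $l\in T\setminus U$, every coordinate now has law $\mathsf N$, whatever the value of $J_l$. For any function $q$ of the bits of this block, the Margulis–Russo formula [12] reads
$$\sum_j\big(\mathbb E_\rho[q\mid\sigma_j=0]-\mathbb E_\rho[q\mid\sigma_j=1]\big)=-\frac d{d\rho}\mathbb E_\rho q .$$
Averaging the signed sum over $J_l$ and $\rho_l$ therefore gives $(3/N)(\mathbb E_{1/3}q-\mathbb E_{2/3}q)$.

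Expand $g(\mathbf X)g(\mathbf X')$ as well. The term for $U$ is then at most $C^rN^{-(r-u)}$ times the largest absolute value of an integral of the following kind:
$$\mathcal I=\mathbb E_{J_U,\sigma}\int\mathbb P_{\mu_1,\mu_0}\big(\hat C=1\text{ on }m\text{ specified rows of }\mathbf X,\mathbf X'\big)\ d\big(\mathsf M^{\otimes J_U}\otimes\mathsf N^{\otimes\text{rest}}\big).$$
Here $m\le2r$, and the probability is over the training data. The bits at $J_U$ have specified values, and $\rho_l\in\{1/3,2/3\}$ is specified for $l\in T\setminus U$. Blocks outside $T$ keep their original law.

*Step 4: bounding $\mathcal I$.* We show that $|\mathcal I|\le C^r(nt^2/N)^u$. This is immediate if $u=0$ or $m=0$.

Otherwise, fix the test points. Let $F$ and $F'$ be the vectors of class $1$ and class $0$ scores at the specified rows, so that the integrand is $\mathbb P(F>F')$. The measures $\mathsf M$ take a difference of step $t$ in each of the $2u$ variables $\mu_{1j},\mu_{0j}$, $j\in J_U$.

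Let $Z=\sqrt n(\hat\mu_1-\mu_1)$ and $Z'=\sqrt n(\hat\mu_0-\mu_0)$ be the standardized sample means. Differentiating the Gaussian likelihood shows that this mixed difference equals
$$(nt^2)^u\int_{[0,1]^{2u}}\mathbb E_{\mu_1(\tau),\mu_0(\tau')}\big[\mathbf 1\{F>F'\}Z_{J_U}Z'_{J_U}\big]\,d\tau\,d\tau',$$
where $\mu_{1j}(\tau)=w_j+\tau_jt$ and $\mu_{0j}(\tau')=w_j+\tau'_jt$ for $j\in J_U$. By Lemma 1, the expectation is at most
$$2^{r-1}\big(\kappa_{J_U}(\mu_1(\tau),\mathbf X,\mathbf X')^2+\kappa'_{J_U}(\mu_0(\tau'),\mathbf X,\mathbf X')^2\big)$$
in absolute value.

Fix $\tau$ and $J_U$. We compare the measure of $(\mu_1(\tau),y,\sigma)$ with the law obtained by treating the coordinates in $J_U$ like the others in their blocks. At each of these coordinates:

- the density of $w+\tau t$ is at most twice the uniform density on $[-t,t]$;
- $\underline\nu_w\le\nu_{w+\tau t}$, since a Gaussian density is log-concave in its mean;
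- the specified bit has probability at least $1/3$.

So the measure is at most $6^u$ times a probability law that does not depend on $J_U$. Under that law we can average over the $N^u$ values of $J_U$ first, and Lemma 1 bounds the average of $\kappa_{J_U}^2$ by $36^{2r}3^uN^{-u}$. The same argument applies to $\kappa'$, which proves the bound on $\mathcal I$.

Summing over $U$,
$$\mathbb E\Lambda\le C^r\sum_{U\subseteq T}N^{-(r-|U|)}\Big(\frac{nt^2}N\Big)^{|U|}=C^rQ^{-r}.\qquad\square$$

**Corollary 1.** *In the setting of Theorem 1, if $Q\ge1$ and $\alpha\in(0,1]$, every $b$-bit classifier satisfies*
$$\mathbb E\operatorname{adv}(\hat C)\le\Gamma(\sqrt\alpha\,\varepsilon)+\sqrt{\eta(e^{\varepsilon^2}-1)}+\varepsilon\,2^bC_\eta^kQ^{-\alpha k}.$$

*Proof.* The likelihood ratio $\ell$ of class $1$ to class $0$ depends only on $X_S$. Hence $\operatorname{adv}(\hat C)=\mathbb E_0[\psi(\ell-1)]$, and $\|\ell-1\|_2^2=e^{\varepsilon^2}-1$. By the Hoeffding decomposition, averaging out the unused features changes $\psi$ by at most $\sqrt\eta$ in $L^2$. If fewer than $\alpha k$ features are used, the resulting $[0,1]$-valued rule has advantage at most $\Gamma(\sqrt\alpha\,\varepsilon)$. Otherwise, bound the advantage by $\varepsilon$ and apply Theorem 1 with $r=\lceil\alpha k\rceil$. $\square$

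## 4 A Hashed $\ell_1$-Regularized Classifier

We now construct a $b$-bit classifier that nearly matches this bound on $\Theta$ without knowing $\Sigma$. Split each class sample into halves. Put $\lambda_0^2=C_0\log p/n$ for a large constant $C_0$.

**The message.** On the first halves, compute the mean difference $\hat\delta$ and the sample covariance $\hat\Sigma$ of class $0$. Let $\tilde w$ minimize $\frac12v^T\hat\Sigma v-\hat\delta^Tv+\lambda_0\|v\|_1$, a direct estimate in the style of [9]. Let $\tilde S$ index its $s$ largest entries in absolute value.

Use the seed to place the coordinates independently and uniformly in $\lfloor s2^{b/s}/e\rfloor$ buckets. The message names the buckets that meet $\tilde S$, and $G$ is their union. There are at most $2^b$ such messages. If there are at most $s$ buckets, send nothing and set $G=[p]$. In both cases $G\supseteq\tilde S$. Given $\tilde S$, any other coordinate lies in $G$ with probability at most $q:=2e\,2^{-b/s}$.

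**The scores.** Put $\lambda^2=\lambda_0^2+\sqrt{q/(sn)}$. From the second half of $D_y$ alone, compute the sample mean $\hat\mu_y$, the sample covariance $\hat\Sigma_y$, and
$$\hat v_y\in\arg\min_{\operatorname{supp}v\subseteq G}\Big\{\tfrac12v^T\hat\Sigma_yv-\hat\mu_y^Tv+\lambda\|v\|_1\Big\},\qquad f_y(x)=\hat v_y^Tx-\tfrac12\hat v_y^T\hat\Sigma_y\hat v_y-\lambda\|\hat v_y\|_1.\tag{4}$$
Any minimizer that does not exist is replaced by zero.

### 4.1 Analysis

We use two known facts. The first is the quadratic bound of [8, Theorem 1]. On $\Theta$, the rule $\mathbf 1\{w^T(x-\bar\mu)+a>0\}$ satisfies
$$R-R^*\le C\min\{1,\ \|w-w^*\|^2+a^2\}.\tag{5}$$
This holds globally. The error $\frac12\sum_\pm\Phi\big(-(w^T\delta/2\pm a)/\sqrt{w^T\Sigma w}\big)$ has bounded Hessian within a constant distance of its minimizer $(w^*,0)$, and is at most $1$ elsewhere.

The second is [15, Theorem 1]. With probability at least $1-Ce^{-cn'}$, a Gaussian sample covariance with $n'$ degrees of freedom satisfies
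$$(h^T\hat\Sigma h)^{1/2}\ge\tfrac14\|\Sigma^{1/2}h\|-9\sqrt{M\log p/n'}\,\|h\|_1\quad\text{for all }h.\tag{6}$$

The next lemma is the usual cone argument [10], centered at an arbitrary subgradient.

**Lemma 2.** *Let $\mathcal L(v)=\frac12v^T\hat\Sigma v-m^Tv+\lambda\|v\|_1$ with $\hat\Sigma\succeq0$. Fix $v$, a subgradient $z\in\lambda\partial\|v\|_1$, and a set $T\supseteq\{j:|z_j|>\lambda/2\}$. Put $\zeta=m-\hat\Sigma v-z$. Suppose that $\|\zeta_{T^c}\|_\infty\le\lambda/4$ and $\|\zeta_T\|_\infty\le2\lambda$. Suppose also that $h^T\hat\Sigma h\ge c\|h\|^2$ whenever $\|h\|_1\le9\sqrt{|T|}\|h\|$. Then $\mathcal L$ has a minimizer, and every minimizer $v+h$ satisfies*
$$\|h\|\le C\|\zeta_T\|,\qquad \lambda\|h_{T^c}\|_1+|\mathcal L(v+h)-\mathcal L(v)|\le C\|\zeta_T\|^2 .$$

*Proof.* Off $T$ we have $v_j=0$ and $|z_j|\le\lambda/2$. Thus for every $h$,
$$\mathcal L(v+h)-\mathcal L(v)\ge\tfrac12h^T\hat\Sigma h-\|\zeta_T\|\|h\|+\tfrac\lambda4\|h_{T^c}\|_1 .$$
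If the left side is nonpositive, then $\|h_{T^c}\|_1\le8\sqrt{|T|}\|h\|$, and hence $\|h\|\le2\|\zeta_T\|/c$. So this sublevel set is compact, and the remaining bounds follow from the display. $\square$

**Lemma 3.** *For $s\le n\le p$, the classifier (4) satisfies*
$$\sup_\Theta\,\big(\mathbb ER(\hat C)-R^*\big)\le C\big(\sqrt{qs/n}+s\log p/n\big).$$

*Proof.* We may assume that $s\log p/n$ is below a small constant. For any fixed $v$ of bounded norm, Bernstein's inequality bounds the entries of the mean errors and of $(\hat\Sigma-\Sigma)v$ by $\lambda_0/12$, with probability at least $1-C/p$. We work on the finitely many such events needed below, and on (6). Their failure contributes at most $C/n$.

*The pilot.* Apply Lemma 2 with $v=w^*$, $z=\lambda_0\operatorname{sign}(w^*)$ and $T=\operatorname{supp}w^*$. This gives $\|\tilde w-w^*\|\le C\lambda_0\sqrt s$. Let $w'$ be the restriction of $w^*$ to $\tilde S$. Then
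$$\|w^*-w'\|\le\|w^*-\tilde w_{\tilde S}\|\le2\|\tilde w-w^*\|\le C\lambda\sqrt s .$$

*Bias.* Let $v_y$ and $f_y^\circ$ be the population versions of (4). Then $\|v_y\|\le MB$ and $z_y:=(\mu_y-\Sigma v_y)_G\in\lambda\partial\|v_y\|_1$.

Put $w^\circ=v_1-v_0$ and $h=w'-w^\circ$. By monotonicity of subgradients, $w^\circ_j(z_1-z_0)_j\ge0$ for all $j\in G$. Hence
$$h^T\Sigma(w^*-w^\circ)=h^T(z_1-z_0)\le2\lambda\sqrt s\,\|h\|,$$
which gives $\|w^*-w^\circ\|\le C\lambda\sqrt s$.

The population intercept is
$$a^\circ=f_1^\circ(\bar\mu)-f^\circ_0(\bar\mu)=\tfrac12(z_0+z_1)^Tw^\circ-\lambda(\|v_1\|_1-\|v_0\|_1).$$
By convexity, $\lambda(\|v_1\|_1-\|v_0\|_1)$ lies between $z_0^Tw^\circ$ and $z_1^Tw^\circ$. Therefore
$$2|a^\circ|\le w^{\circ T}\Sigma(w^*-w^\circ)\le w^{*T}\Sigma(w^*-w^\circ)\le C\lambda\sqrt s.$$

*Active coordinates.* Fix a class and drop its index. Let $v'$ be the population minimizer with $\tilde S$ in place of $G$. Let $z'=\mu-\Sigma v'\in\mathbb R^p$, so that $\|z'\|\le C$. In the identity
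$$(v-v')^T\Sigma(v-v')=\sum_{j\in G}(v-v')_j(z'-z)_j,$$
the terms with $j\in\tilde S$ are nonpositive, and the others are at most $v_jz_j'$. So $\|v-v'\|\le M\|z'_{G\setminus\tilde S}\|$, and thus $\|z_{G\setminus\tilde S}\|\le C\|z'_{G\setminus\tilde S}\|$.

The vector $z'$ does not depend on the buckets. Hence $T=\tilde S\cup\{j\in G:|z_j|>\lambda/2\}$ satisfies
$$|T|\le s+C/\lambda^2,\qquad\mathbb E|T|\le s+Cq/\lambda^2 .$$
For large $C_0$, the first bound and (6) give the curvature condition of Lemma 2.

*Variance.* Put $\xi=\hat\mu-\mu$, $\zeta=\xi-(\hat\Sigma-\Sigma)v$ and $V=\|\xi_T\|^2+\|\zeta_T\|^2$. By sample splitting, $\mathbb EV\le C\,\mathbb E|T|/n$. Lemma 2, applied on $G$, gives $\|h\|^2\le CV$ for $h=\hat v-v$. Moreover,
$$f(\bar\mu)-f^\circ(\bar\mu)=h^T(\bar\mu-\mu)-h^T\xi-\big(\mathcal L(\hat v)-\mathcal L(v)\big)-\tfrac12v^T(\hat\Sigma-\Sigma)v .$$
The first term is $O(\sqrt V)$. The next two are $O(V)$, by Lemma 2 and $\|\xi\|_\infty\le\lambda$. The last has second moment $O(1/n)$.

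Since $\min(1,V+V^2)\le2V$, inequality (5) bounds the expected excess error by $C\big(s\lambda^2+s/n+q/(n\lambda^2)\big)$. Substituting $\lambda$ gives the result. $\square$

Let $\mathcal E_b$ be the infimum of $\sup_\Theta(\mathbb ER(\hat C)-R^*)$ over all $b$-bit classifiers.

**Theorem 2.** *Let $2\le s\le n\le p$, $b\ge0$ and $\gamma\in(0,1]$. Then*
$$c_\gamma\Big(\sqrt{\frac sn}\ 2^{-\frac{(1+\gamma)b}{2(s-1)}}+\frac sn\Big)\ \le\ \mathcal E_b\ \le\ C\Big(\sqrt{\frac sn}\ 2^{-\frac b{2s}}+\frac{s\log p}n\Big).$$
*In particular, $\mathcal E_0\asymp\sqrt{s/n}$ when $s\log^2p\le n$. If $s\to\infty$, $n/s\to\infty$, $\log p=(n/s)^{o(1)}$ and $b=\beta s\log_2(n/s)$ for a fixed $\beta\ge0$, then*
$$\mathcal E_b=(s/n)^{\min\{1,(1+\beta)/2\}+o(1)}.$$

*Proof.* The upper bound is Lemma 3, and the last two claims follow from the two bounds. For the lower bound, take $\Sigma=I$ and $k=s-1$. Give the first coordinate the means $\pm\Delta_0/2$, with densities $\phi_1,\phi_0$. On the other coordinates we use priors under which the means differ in $k$ places and are at distance $\varepsilon\le1$.

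*Reduction to the advantage.* Let $a(x_1)$ be the advantage of $\hat C$ conditionally on $X_1=x_1$. We claim that, for $\theta\in(0,1]$,
$$\mathbb E\,a(x_1)\le\Gamma(\varepsilon)-\theta\varepsilon\ \text{ for all }x_1\quad\Longrightarrow\quad\mathbb E[R(\hat C)-R^*]\ge c\,\theta^2\varepsilon^2.\tag{7}$$
The contribution of $x_1$ to $R(\hat C)$ is at least $\frac12\min(\phi_0,\phi_1)(1-a(x_1))$. Its contribution to $R^*$ is at most $\frac12\max(\phi_0,\phi_1)(1-\Gamma(\varepsilon))$.

When $|\Delta_0x_1|\le\theta\varepsilon/4$, the ratio of the minimum to the maximum is at least $1-\theta\varepsilon/4$. The expected difference of the contributions is then at least $\max(\phi_0,\phi_1)\theta\varepsilon/4$. For every other $x_1$ the difference is nonnegative. Integrating proves (7).

*The term $s/n$.* Let class $0$ have mean zero on the remaining coordinates. On $k$ of them, let class $1$ have a mean $d$ that is uniform on $\{\pm t\}^k$, with $t=c_1/\sqrt n$, and give it mean zero on the rest. For small $c_1$ these models lie in $\Theta$, and $\varepsilon=t\sqrt k\le c_1$.

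The likelihood ratio of these coordinates is within $\varepsilon^2$ of $1+d^TX$ in $L^2$. So $a(x_1)\le d^Tv+\varepsilon^2$, where $v=\mathbb E_0[\hat CX\mid X_1=x_1]$, restricted to these coordinates, is determined by the trained rule and has norm at most $1$. The posterior mean of $d_j$ is $t\tanh(nt\hat\mu_{1j})$, whose second moment is at most $2c_1^2t^2$. Thus $\mathbb Ea(x_1)\le3c_1\varepsilon$. Since $\Gamma(\varepsilon)\ge\varepsilon/3$, (7) gives $\mathcal E_b\ge cs/n$.

*The slow term.* Put $\alpha=1/(1+\gamma)$. Choose $\theta=\theta(\gamma)>0$ such that $\Gamma(\varepsilon)-\Gamma(\sqrt\alpha\,\varepsilon)\ge3\theta\varepsilon$ for all $\varepsilon\le1$. Take $\eta=\theta^2/2$, and let $C_\eta\ge1$ be the constant of Theorem 1 for $\bar\varepsilon=1$. For a small constant $c_2$, set
$$Q_*=\big(2^{b/k}C_\eta/\theta\big)^{1+\gamma},\qquad\varepsilon^2=c_2\sqrt{\frac k{nQ_*}} .$$
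We must show that $\mathcal E_b\ge c_\gamma\varepsilon^2$. If $n\varepsilon^2<k$, this follows from the term $s/n$.

Otherwise, use the prior of Section 3 with $t=\varepsilon/\sqrt k$ and $N=\lceil2Q_*n\varepsilon^2/k\rceil$. Give all leftover coordinates mean zero. Then
$$Q\ge Q_*,\qquad N\varepsilon^2\le3c_2^2,\qquad kN\le3c_2^2n\le p-1 .$$
Also $\|\mu_y\|^2\le\Delta_0^2/4+N\varepsilon^2\le B^2$, so the prior is supported on $\Theta$.

Condition on the first and the leftover coordinates of both the test point and the training data. What remains is a $b$-bit classifier on the $kN$ block coordinates. Corollary 1 gives
$$\mathbb Ea(x_1)\le\Gamma(\sqrt\alpha\,\varepsilon)+2\theta\varepsilon\le\Gamma(\varepsilon)-\theta\varepsilon,$$
and (7) completes the proof. $\square$

## 5 Unrestricted Means

Without a bound on the means, limited joint training affects the limiting error itself. Fix $\Delta>0$. Let $\mathcal R_b$ be the minimax value of $\mathbb ER(\hat C)$ for $b$-bit classifiers, over all models with $\Sigma=I$, $\|\delta\|=\Delta$ and $\|\delta\|_0\le s$.

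**Theorem 3.** *Suppose that $s\to\infty$, $s\log p/n\to0$, $p/n\to\infty$, and $b/(s\log_2(p/n))\to\alpha\in[0,\infty]$. Then*
$$\mathcal R_b\to\Phi\Big(-\frac\Delta2\sqrt{\min(\alpha,1)}\Big).$$

*Proof.* For $\alpha\ge1$, the lower bound is the Bayes error. For $\alpha<\alpha'\le1$, use the prior of Section 3 with $k=s$, $t=\Delta/\sqrt s$ and $N=\lfloor p/s\rfloor$, and treat leftover coordinates as before. Then $Q\ge c\,p/n$ with $c=c(\Delta)$, so $2^bC_\eta^sQ^{-\alpha's}\to0$. Apply Corollary 1, and let $\eta\to0$ and $\alpha'\downarrow\alpha$.

For the upper bound, a constant rule suffices if $\alpha=0$. Otherwise fix $0<\alpha'<\min(\alpha,1)$ and put $r=\lceil\alpha's\rceil$. Let $\tilde S$ index the $r$ largest entries of $|\hat\mu_1-\hat\mu_0|$. The $r$ largest entries of $|\delta|$ have norm at least $\sqrt{\alpha'}\Delta$, and the largest entrywise estimation error is $O_P(\sqrt{\log p/n})$. Hence $\|\delta_{\tilde S}\|\ge\sqrt{\alpha'}\Delta-o_P(1)$.

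Let $h=\log(p/n)$, and split the coordinates into consecutive groups of size $\lceil n/(sh)\rceil$. The message names the groups that meet $\tilde S$, and $G$ is their union. There are at most $2psh/n$ groups. So there are at most $(2eph/(\alpha'n))^r$ messages, which is at most $2^b$ for large $n$.

Use the scores $f_y(x)=-\|(x-\hat\mu_y)_G\|^2$. Every possible $G$ has at most $n/h+s$ elements. A chi-square tail bound and a union bound over the at most $(p+1)^r$ possible sets give
$$\|(\hat\mu_y-\mu_y)_G\|^2=O_P(1/h+s\log p/n)=o_P(1).$$
Thus $R(\hat C)=\Phi(-\|\delta_G\|/2)+o_P(1)$, uniformly over the models. Take expectations and let $\alpha'\uparrow\min(\alpha,1)$. $\square$

## 6 Other Classifiers

**Naive Bayes and LDA.** Our lower bounds remain valid if both scores also see the within-class residuals of both samples. Under our priors the residuals are independent of the sample means and of the parameters, so we can condition on them. The case $b=0$ therefore covers rules with a pooled covariance estimate, in addition to class-wise penalized estimates and arbitrary class-wise density estimates.

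**Tuned and hybrid classifiers.** Selecting among $2^b$ generative classifiers by any criterion, including cross-validated classification error, gives a $b$-bit classifier. By Theorem 2, even a search over $e^{O(s)}$ candidates leaves a worst-case excess error of order at least $\sqrt{s/n}$ on $\Theta$.

**Rules based on the contrast.** Logistic regression [8], the direct estimators of [4, 5, 9], and rules that threshold differences of class means [16, 17] train their features jointly, so the case $b=0$ does not constrain them. In the asymptotic regime of Theorem 2, the threshold for the fast exponent is $(1+o(1))\,s\log_2(n/s)$ jointly trained bits. This can be far fewer than the roughly $s\log_2(p/s)$ bits needed to name the support.
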